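# How far below the Hopf threshold can queue feedback sustain oscillations in the Rate Control Protocol (RCP)?

Claude

*Autonomous unpublished manuscript*

## Abstract

Explicit congestion control protocols are usually tuned by linearizing about an equilibrium. Abuthahir, Raina and Voice studied the small-buffer fluid model of the Rate Control Protocol (RCP) with one link and one round-trip time. They showed that, with queue feedback, the equilibrium of utilization $\rho$ is locally stable for gains $a<\pi/(2(1+\rho))$, and that the Hopf bifurcation is sub-critical at high utilization. We determine how far oscillations extend into the locally stable range of this model.

Let the mean queue size be capped at a buffer size $B\le\infty$, more than twice its equilibrium value $p^*$, and put $L=\log\min\{1/(1-\rho),B/p^*\}$. We prove that the infimum of the gains admitting a periodic orbit is
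$$\frac1e+\frac{\pi^2}{2eL^2}+O(L^{-3})\qquad(L\to\infty),$$
uniformly in $\rho$ and $B$. Below an explicit gain with this expansion, every solution converges (for $B=\infty$, every solution that stays below capacity). Above a second such gain, periodic orbits exist at every gain up to the Hopf threshold. For $B=\infty$ and each $\rho\ge0.9$, we also find locally stable gains with attracting limit cycles whose mean utilization is arbitrarily close to zero.

## 1 Introduction

A system with delayed feedback can damp every small disturbance and still fail to recover from a large one. A sub-critical Hopf bifurcation is a warning of this behavior, because it places periodic orbits on the stable side of the stability boundary. Local bifurcation theory finds such orbits only near the boundary. A designer also needs to know how far the gain must be reduced before they disappear.

This paper studies that question for the Rate Control Protocol (RCP), in which a router advertises one rate to all of its flows. The router updates the rate from the mismatch between load and capacity, and from the queue size. In the small-buffer model of Kelly, Raina and Voice [2], the queue is represented by its mean, a function of the load with a pole at capacity.

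Abuthahir, Raina and Voice [1] compared the designs with and without queue feedback, for one link and one round-trip time. Without it, the equilibrium loses stability at the gain $a=\pi/2$ through a super-critical Hopf bifurcation. With it, the threshold falls to $\pi/(2(1+\rho))$, where $\rho$ is the equilibrium utilization, and the bifurcation is sub-critical for $\rho$ above about $0.6621$. At $\rho=0.9$ their computations found no stable limit cycle near the threshold. Related local analyses treat two delays [3] and an integrating queue [4].

Less is known about the global dynamics. Without queue feedback the model is Wright's equation, which is globally stable up to $\pi/2$ [5, 6, 7]. Sufficient conditions for global stability of RCP at one link, allowing several delays, are given in [8]. The general criteria for scalar delay equations are poorly suited to the queue term. Yorke's criterion [9] needs a linear bound on the feedback, which fails at the pole. The criteria of [10, 11] need a negative Schwarzian derivative, which excludes a sub-critical bifurcation [12]. With queue feedback, we know of no earlier matching necessary and sufficient conditions.

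Our main result, Theorem 4, locates the onset of oscillations to second order. Every gain $a\le1/e$ is free of periodic orbits, at every utilization. Every fixed gain in $(1/e,\pi/4]$ admits one once the utilization is high and the buffer is large relative to the mean queue. In that limit, queue feedback shrinks the locally stable range of gains by a factor of $2$, but it shrinks the globally stable range by a factor of $\pi e/2\approx4.27$. We also show that the model of [1] has attracting limit cycles at locally stable gains whenever $\rho\ge0.9$.

Several ideas come from earlier work. The constant $1/e$ is the classical threshold for oscillatory convergence in the delayed logistic equation [13]. Our amplitude estimate follows Wright and Yorke [5, 9], and our comparison of speeds is in the spirit of Kaplan and Yorke [14]. Contracting return maps for nearly constant feedback were used by Walther [15]. The term $\pi^2/L^2$ is analogous to the Brunet–Derrida correction for fronts with a cutoff [16].

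Section 2 describes the model, and Section 3 gives a condition for global stability. Section 4 bounds the overshoot of the rate from below. Section 5 constructs the periodic orbits and determines the threshold. Section 6 concludes.

## 2 Model description

We measure rates in units of link capacity and time in units of the round-trip time. The model of [1] is then
$$\dot R(t)=aR(t)\Big(1-R(t-1)-b\,p\big(R(t-1)\big)\Big),\qquad p(R)=\frac{R}{2(1-R)},\tag{1}$$
with $a,b>0$ and a continuous positive initial history. The equilibrium $\rho\in(0,1)$ solves $bp(\rho)=1-\rho$. We write
$$\varepsilon=1-\rho,\qquad d=\log(1/\rho)\ge\varepsilon,\qquad b=\frac{2\varepsilon^2}{\rho},\qquad a_H=\frac{\pi}{2(1+\rho)}.$$
The equilibrium is locally asymptotically stable for $a<a_H$ [1]. Periodic orbits are always understood to be non-constant.

Equation (1) is meaningful only while $R<1$. To follow a solution through an overload, we also allow a finite buffer $B>2p(\rho)$. Let $\chi$ be any $C^1$ function with $0\le\chi'\le1$, $\chi(s)=s$ for $s\le1/2$, and $\chi(s)=1$ for $s\ge2$. We replace $p$ by
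$$p_B(R)=B\chi\big(p(R)/B\big)\quad(R<1),\qquad p_B(R)=B\quad(R\ge1).$$
Then $\min\{p,B/2\}\le p_B\le\min\{p,B\}$, and the model is unchanged wherever $p\le B/2$. The case $B=\infty$ means (1) itself. No constant below depends on $\chi$.

Our results are expressed in terms of
$$L=\log\min\Big\{\frac1{1-\rho},\frac{B}{p(\rho)}\Big\}>0,\qquad\text{so that}\qquad \varepsilon e^L=\min\{1,bB\}.\tag{2}$$
They also use the function from the rate of convergence analysis in [1],
$$g(\nu)=\frac{\nu}{\sin\nu}e^{-\nu\cot\nu}=\frac1e\Big(1+\frac{\nu^2}2+O(\nu^4)\Big),\tag{3}$$
which is increasing on $(0,\pi)$. With $\mu=\nu\cot\nu$, the number $\lambda=-\mu+i\nu$ satisfies $\lambda+g(\nu)e^{-\lambda}=0$. For $\nu<\pi/2$ we have $\cos\nu\le\mu<1$.

Put $R=\rho e^{-u}$. The equilibrium is now $u=0$, capacity is $u=-d$, and
$$\dot u(t)=-aF\big(u(t-1)\big),\qquad F(u)=1-R-bp_B(R).\tag{4}$$
The function $F$ is $C^1$, with $F'>0$, $F(0)=0$ and $F<1$. For $u\ge0$ it is concave and independent of $B$, and
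$$F(u)=(1-e^{-u})\frac{1-\rho R}{1-R}=\frac{1+\rho}{2}(1-e^{-u})\Big(1+\frac{\tanh(d/2)}{\tanh((u+d)/2)}\Big).\tag{5}$$
For $-d<u<0$, the absolute value of (5) is an upper bound for $|F(u)|$. For $u\ge0$ we have $F'(u)=R(1+bp'(R))\le(1+\rho)e^{-u}$. Together with (4) and (5), this gives, for $u\ge0$,
$$1-e^{-u}\le F(u)\le(1+\rho)u,\qquad F(u)<\varepsilon+u,\qquad \max\{F'(u),1-F(u)\}\le2e^{-u}.\tag{6}$$

Every solution has $\dot u>-a$, and $\dot u(t)$ has the sign of $-u(t-1)$. For $t\ge1$, the solution therefore increases whenever $u(t)\le-a$, so it is bounded below. If $B<\infty$, then $\dot u$ is also bounded above, and the same argument bounds $u$ above. Thus all solutions are global and bounded when $B<\infty$. For any $B$, a global solution that is eventually of one sign is eventually monotone and converges to $0$.

## 3 Global stability analysis

### 3.1 Without queue feedback

With rate mismatch alone and target utilization $\gamma$, the model in [1] is $\dot R(t)=aR(t)(1-R(t-1)/\gamma)$. This is Wright's equation.

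**Result** ([5, 6, 7]). *If $0<a\le\pi/2$, every positive solution converges to $\gamma$.*

The local and global thresholds therefore coincide for this design.

### 3.2 With queue feedback

**Theorem 1.** *Let $0<\rho<1$ and $2p(\rho)<B\le\infty$, and suppose that*
$$0<a\le g\Big(\frac{\pi}{L+9/2}\Big).$$
*If $B<\infty$, every solution satisfies $R(t)\to\rho$. If $B=\infty$, this holds for every solution that stays below capacity, and these include all solutions with a constant initial history in $(0,1)$. In particular, the conclusions hold for all $a\le1/e$.*

We need two lemmas. Put $\psi(\alpha)=\alpha\int_0^1\min\{1,\alpha s\}\,ds$. This equals $\alpha^2/2$ for $\alpha\le1$ and $\alpha-1/2$ for $\alpha\ge1$.

**Lemma 1.** *Let $u$ solve (4), have arbitrarily large zeros, and stay in a compact subset of the domain of $F$. Put $M=\limsup u$ and $m=-\liminf u$. Then*
$$m\le a,\qquad m\le\psi(2a)M,\qquad M\le a|F(-m)|.$$
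*If $a|F(v)|\le\alpha|v|$ on $[-m,0]$, then also $M\le\psi(\alpha)m$.*

*Proof.* By the Arzelà–Ascoli theorem, some limit $w$ of translates of $u$ solves (4) on $\mathbb R$, takes values in $[-m,M]$, and has $w(1)=-m$. Then $\dot w(1)=0$, so $w(0)=0$ and
$$m=a\int_0^1F(w(-s))\,ds.$$
Since $\dot w\ge-2aM$, we have $w(-s)\le M\min\{1,2as\}$. The first two bounds follow from $F<1$ and (6). The other two follow in the same way from a limit with $w(1)=M$. ∎

The second lemma shows that, after a transient, a solution descends no faster than a suitable barrier.

**Lemma 2.** *Let $\Phi:\mathbb R\to[0,\infty)$ be continuous, non-decreasing, bounded and not identically zero. Let $V\in C^1(-\infty,s_*]$ satisfy $-\dot V(s)>\Phi(V(s-1))$ for all $s$, and $-\dot V(s)\ge\sup\Phi$ for all $s\le r_0$, where $r_0<s_*$. There is $N=N(V,\Phi)$ with the following property. Suppose that $u$ is continuous, and is piecewise $C^1$ with $-\dot u(t)\le\Phi(u(t-1))$ for $t\ge0$. Then, for $t\ge N$ and as long as $u$ is defined,*
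$$u(t)\ge V(s)\ \Longrightarrow\ u(t+\theta)\ge V(s+\theta)\qquad(0\le\theta\le s_*-s).$$
*If the inequality for $u$ holds on an interval unbounded to the left, no restriction on $t$ is needed.*

*Proof.* The function $V$ is strictly decreasing, with $V(-\infty)=\infty$. For $r\le s_*$, put $\sigma_r(t)=V^{-1}(\max\{u(t),V(r)\})$. Call $r$ *good from time $n$* if $\dot\sigma_r\le1$ almost everywhere on $t\ge n$. By hypothesis, $r_0$ is good from time $0$.

By compactness, choose $\Delta>0$ such that $-\dot V(s)\ge\Phi(V(s-1-\Delta))$ on $[r_0,s_*]$. Suppose that $r\ge r_0$ is good from time $n$, and put $r'=\min\{r+\Delta,s_*\}$. Let $t\ge n+1$ and $u(t)=V(s)$, with $r\le s\le r'$. Then $\sigma_r(t-1)\ge r-1$, so
$$u(t-1)\le V(r-1)\le V(s-1-\Delta).$$
Hence $-\dot u(t)\le-\dot V(s)$, and $r'$ is good from time $n+1$.

After finitely many steps, $s_*$ is good from some time $N$. Integrating $\dot\sigma_{s_*}\le1$ gives the implication for $s+\theta<s_*$, and continuity gives the endpoint. The last assertion follows by translating time. ∎

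*Proof of Theorem 1.* Put $\nu=\pi/(L+9/2)$, $\bar a=g(\nu)$ and $\bar F=\min\{1,bB\}$. Then $a\le\bar a<g(2\pi/9)<0.48$. To prove convergence, it suffices to consider global solutions with arbitrarily large zeros.

*Step 1: a bound on the feedback.* If $bB\ge1$, set $M'=\infty$. Otherwise $B$ is finite, and Lemma 1 gives $m\le\min\{0.48,M/2\}$ and
$$M\le a(\rho e^m-1+bB)\le\tfrac12(bB-\varepsilon+2m)\le\tfrac12(bB-\varepsilon+M).$$
Thus $F(M)<\varepsilon+M\le bB$, and we choose $M'>M$ with $F(M')<bB$.

In both cases, put $\Phi(v)=aF(\min\{v,M'\})$ for $v\ge0$ and $\Phi(v)=0$ for $v<0$. Then eventually $-\dot u(t)\le\Phi(u(t-1))$, and
$$\Phi(v)<\bar a\min\{\bar F,v+d\}\qquad(v>-d).\tag{7}$$

*Step 2: a barrier.* The function
$$X(s)=d\,e^{-\mu s}\,\frac{\sin\nu(2-s)}{\sin2\nu}$$
solves $\dot X(s)=-\bar aX(s-1)$. Let $s_1=4-\pi/\nu=-(L+1/2)$. Then $X$ is positive and decreasing on $[s_1-1,1]$, and
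$$X(s_1)=de^{\mu(L+1/2)},\qquad X(0)=d,\qquad X(1)=zd,\qquad z=\frac{e^{-\mu}}{2\cos\nu}=\frac{\bar a}{2\mu}.$$
Since $1-\mu\le\nu^2/2$, we have
$$(1-\mu)(L+\tfrac12)\le\tfrac12\nu(\pi-4\nu)\le\frac{\pi^2}{32}<\frac12.$$
Therefore $X(s_1)\ge de^L\ge\bar F$, by (2).

Let $V=X-d$ on $[s_1,1]$, and continue $V$ to the left along its tangent line. For $s\ge s_1+1$ we have $-\dot V(s)=\bar a(V(s-1)+d)$. For $s\le s_1+1$ we have $-\dot V(s)\ge\bar aX(s_1)\ge\bar a\bar F$. By (7), Lemma 2 applies. For large $t$ it gives
$$u(t)\ge0\ \Longrightarrow\ u(t+\theta)\ge-(1-z)d\qquad(0\le\theta\le1).\tag{8}$$
So, for large $t$, the solution increases whenever $u(t)<-(1-z)d$. As it has arbitrarily large zeros, eventually $u\ge-(1-z)d$. This also bounds $\dot u$, and hence $u$, from above when $B=\infty$. Lemma 1 now applies for every $B$, with $m\le\min\{0.48,(1-z)d\}$.

*Step 3: contraction.* Let $-m\le v\le0$. We use (5), the concavity of $\tanh$ on $[0,\infty)$, and $\rho\le e^{-|v|}$ to obtain
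$$a|F(v)|\le\bar a\Big(1+\frac1z\Big)\sinh|v|=(\bar a+2\mu)\sinh|v|\le2.6\,|v|.$$
By Lemma 1, $M\le\psi(2.6)\psi(0.96)M\le0.97M$. Hence $M=m=0$.

Finally, let $B=\infty$, and extend a constant initial history to all negative times. The inequality $-\dot u(t)\le\Phi(u(t-1))$ holds throughout, with $M'=\infty$. Hence (8) holds for all $t$, and $u\ge\min\{u(0),-(1-z)d\}>-d$. ∎

## 4 Overshoot analysis

We now show that a slightly larger gain carries the rate past capacity. Only the values of $F$ on $u\ge0$ enter this section.

### 4.1 A lower bound on the overshoot

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\nu\le1/2$. Let $\Phi$ be continuous and non-decreasing on $[0,\infty)$, with $\Phi(0)=0$ and $\Phi(v)\ge g(\nu)(1-e^{-v})$. Let $u$ solve $\dot u(t)=-\Phi(u(t-1))$ from a history with*
$$u\ge0\ \text{ on }[-1,0],\qquad u\ge h\ \text{ on }[-\tfrac14,0],\qquad u(0)=h\in(0,1].$$
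*Then $u$ has a first positive zero $T$, and $-u(T+1)\ge c_0he^{-\pi/\nu}$.*

*Proof.* Write $\bar a=g(\nu)\in(1/e,1/2)$. On $[0,1]$ we have $\Phi(v)\ge\bar av/2\ge v/6$. Let $T\le\infty$ be the first positive zero, so that $u$ is non-increasing on $[0,T+1)$. Put $m=-u(T+1)$ if $T$ is finite. If $T=\infty$, then $u\to0$, and we put $m=0$. In both cases,
$$u(t)+m=\int_{t-1}^T\Phi(u(s))\,ds\qquad(0\le t\le T+1).$$

Suppose that $u\ge k$ on $[t-1/4,t]$, where $0<k\le1$ and $0\le t<T$. The identity gives $u(t+3/4)+m\ge k/24$. So either $m\ge k/48$, or $u\ge k/48$ on $[t,t+3/4]$. Three applications show that either $m\ge h/48^3$, which proves the lemma, or $u(9/4)\ge h/48^3$. Assume the latter.

For $2\le t\le T$, consider the component of the solution along the root $\lambda=-\mu+i\nu$:
$$\zeta(t)=u(t)-\bar a\int_0^1e^{-\lambda s}u(t-1+s)\,ds.$$
Using $\lambda=-\bar ae^{-\lambda}$, we find
$$\dot\zeta=\lambda\zeta+Q,\qquad Q(t)=\bar au(t-1)-\Phi(u(t-1))\le\tfrac14u(t-1)^2.\tag{9}$$
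Define
$$I(t)=\frac{\operatorname{Im}\zeta(t)}{\nu}=\bar a\int_0^1e^{\mu s}\,\frac{\sin\nu s}{\nu}\,u(t-1+s)\,ds.$$
Then $0<I<1$ and $\dot I\le0$. The kernel, including the factor $\bar a$, is at least $s/3$. Monotonicity of $u$ and $u(t)\ge0$ give
$$u(t-1+s)\ge(1-s)\Phi(u(t-1))\ge\tfrac16(1-s)u(t-1).$$
Hence $I(t)\ge u(t-1)/108$, and $Q\le k_1I^2$ for an absolute constant $k_1$.

Let $\vartheta=\arg\zeta\in(0,\pi)$ and $\sigma=\vartheta/\nu$, and put
$$E=\log|\zeta|+\mu\sigma.$$
This quantity is conserved when $Q=0$. In general, (9) gives $\dot I=\operatorname{Re}\zeta-\mu I$ and
$$\dot E=\frac{Q\,\dot I}{|\zeta|^2}\ge k_1\sigma^2\dot I,$$
because $I/|\zeta|=\sin\vartheta/\nu\le\sigma$. Also, since $\mu\ge\cos(1/2)>1/2+1/e$,
$$E-\log I\ge\mu\sigma-\log\sigma\ge\sigma/2.$$
Whenever $E<0$, it follows that $\sigma\le2|\log I|$, and so $\dot E\ge4k_1(\log I)^2\dot I$. Now $I$ is monotone and $\int_0^1(\log I)^2\,dI=2$. Hence $\min\{E,0\}$ decreases by at most $8k_1$ in total. As $E(2)\ge\log I(2)$ and $\mu\sigma<\pi/\nu$, we conclude that
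$$|\zeta(t)|\ge e^{-8k_1}I(2)\,e^{-\pi/\nu}\ge\frac{e^{-8k_1}}{108\cdot48^3}\,he^{-\pi/\nu}\qquad(2\le t\le T).$$

This excludes $T=\infty$, since $\zeta$ would then tend to zero. At $t=T$,
$$|\zeta(T)|\le e\bar a\int_{T-1}^Tu\le2e\int_{T-1}^T\Phi(u)=2em,$$
and the lemma follows. ∎

For the rest of the paper, put
$$K=\max\{7,\log(96/c_0)\},\qquad a_+=g\Big(\frac{\pi}{L-K}\Big)\quad\text{for }L\ge2K.$$
When $L\ge2K$, we have $\pi/(L-K)<1/2$ and $d\le2\varepsilon$.

*Remark.* A different queue function cannot prevent the overload. Replace $bp$ by any continuous non-decreasing function $q$ with $q(\rho)=1-\rho$. For $R\le\rho$ we have $1-R-q(R)\ge\rho(1-e^{-u})$. Suppose that $L=\log(1/\varepsilon)\ge2K$ and $a\rho\ge a_+$. Then Lemma 3, with $h=1$, shows that the solution starting from the constant rate $\rho/e$ reaches capacity.

### 4.2 The start-up solution

The recovery from a very small rate is described by the solution $U=U_a$ of
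$$U(t)=-at+a\int_{-\infty}^t\big(1-F(U(s-1))\big)\,ds.$$
By (6), the right side is a contraction on the functions with $0\le U(t)+at\le1$ on a sufficiently remote left half-line, locally uniformly in $a$. So $U$ exists, solves (4), and depends continuously on $a$.

Let $a>1/e$. By Lemma 3, $U$ has a first zero $T$. This zero is simple, so it also depends continuously on $a$. On $(-\infty,T+1]$ the function $U$ is decreasing, convex and independent of $B$. We define the *start-up overshoot* by $W(a)=-U(T+1)$. It is continuous and satisfies $W(a)\le a$. The start-up solution reaches capacity by time $T+1$ exactly when $W(a)\ge d$.

**Proposition 1.** *Let $a_0=g\big(\pi/(\log(1/\varepsilon)+9/2)\big)$. There is a gain $a_s=a_s(\rho)>a_0$ such that $W(a)<d$ for $1/e<a<a_s$, and $W(a)\ge d$ for $a\ge a_s$. Moreover:*

*(i) if $L=\log(1/\varepsilon)\ge2K$, then $a_s\le a_+$;*

*(ii) if $\rho\ge0.9$, then $a_s<1.56/(1+\rho)<a_H$.*

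*Proof.* Let $1/e<a<a'$, and let $T'$ be the first zero of $U_{a'}$. Apply Lemma 2 with $\Phi(v)=aF(\max\{v,0\})$, $u=U_a$, $V=U_{a'}$ and $s_*\uparrow T'+1$. This gives $W(a)\le W(a')$. The barrier (8) for $B=\infty$ applies to $U_{a_0}$ at all times, so $W(a_0)<d$.

Put $v=-\dot U(T)>0$. Convexity gives $U(T-s)\ge vs$ for $s\ge0$. Hence
$$v=aF(U(T-1)),\qquad U(T-1)\ge a\int_1^2F(vs)\,ds,\qquad W\ge a\int_0^1F(vs)\,ds.\tag{10}$$
In particular, $v\ge aF(v)\ge av/(1+v)$. For $a>1$ this gives $v\ge a-1$ and then, by concavity, $W\ge(a-1)/2$. Thus $W$ is continuous, non-decreasing and unbounded, which proves the existence of $a_s$.

For (i), Lemma 3 with $h=1$ gives $W(a_+)\ge c_0e^K\varepsilon>d$.

For (ii), take $a(1+\rho)=1.56$ and put $\phi(x)=aF(dx)/d$. This function is increasing and concave, and $\phi(0)=0$. By (5) and $d<1/9$,
$$\phi(x)\ge0.78\,x\Big(1-\frac{x}{18}\Big)\frac{x+2}{x+1}.$$
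So $\phi(1),\phi(2),\phi(3),\phi(4)$ exceed $1.10$, $1.84$, $2.43$, $2.91$, respectively. By (10) and concavity, $x=v/d$ satisfies
$$x\ge\Psi(x):=\phi\Big(\frac{\phi(x)+\phi(2x)}2\Big).$$
The function $\Psi$ is concave, $\Psi(0)=0$, and
$$\Psi(2)\ge\phi(2.375)\ge0.625\cdot1.84+0.375\cdot2.43>2.$$
Hence $v/d>2$, and
$$W/d\ge\int_0^1\phi(2s)\,ds\ge\frac{2\phi(1)+\phi(2)}4>1.\qquad∎$$

## 5 Limit cycle analysis

An overload makes the queue term cut the rate sharply, and the recovery from that cut causes another overload. To obtain periodic orbits, we use the scalar case of the Poincaré–Bendixson theorem of Mallet-Paret and Sell.

**Result** ([17]). *Let $f\in C^1(\mathbb R)$ with $f'<0$. If the $\omega$-limit set of a bounded solution of $\dot u(t)=f(u(t-1))$ contains no equilibrium, then it is a single periodic orbit.*

For $a<a_H$, a solution whose $\omega$-limit set contains the equilibrium converges to it. So when $B<\infty$ and $a<a_H$, every solution that fails to converge approaches a periodic orbit.

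### 5.1 With a finite buffer

**Theorem 2.** *Let $B<\infty$ and $L\ge2K$. Then (4) has a periodic orbit for every $a\in[a_+,a_H)$.*

*Proof.* Put $h=\varepsilon e^L/24=\min\{1,bB\}/24$. Call $t_0$ a *peak* if $u(t_0)\ge2h$ and $0\le u\le u(t_0)$ on $[t_0-1,t_0]$. The constant history $u=2h$ has a peak at $0$. It suffices to show that each peak is followed by another at least one time unit later.

After a peak $t_0$, the solution is non-increasing until one unit after its next zero $T$. Its speed is at most $2u(t_0)$, because $a(1+\rho)<2$. It therefore takes time at least $1/4$ to reach $h$, and $T\ge t_0+1/2$. Lemma 3 gives
$$m=-u(T+1)\ge c_0he^{K-L}\ge4\varepsilon\ge2d.$$
Since $u$ is non-increasing on $[T-1/2,T]$, it is convex on $[T+1/2,T+1]$. It is also non-positive there. Hence $u\le-m/2\le-d$ on $[T+3/4,T+1]$.

On $u\le-d$ we have $F(u)\le-bB$. So there is a first time $t_1\ge T+1$ with $u(t_1)=-d$. We have $u\le-d$ on $[t_1-1/4,t_1]$, and $u$ is non-decreasing on $[T+1,t_1+1]$. Consequently
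$$u(t_1+1)\ge-d+\frac{abB}4\ge\frac{bB}{12}\ge2h.$$
Here we used $a>1/e$ and $d\le2\varepsilon\le2e^{-14}bB$. Let $T'$ be the first zero after $t_1$. Then $u$ is non-decreasing on $[T+1,T'+1]$, so $T'+1$ is a peak. ∎

### 5.2 With a large or unlimited buffer

When $B=\infty$, a periodic orbit must stay strictly below capacity. We first construct an attracting cycle for a finite buffer, and then find orbits on which the cap is inactive.

**Lemma 4.** *Fix $\rho$ and $A\ge a_s$. For $a\in[a_0,A]$ and finite $B$, put*
$$\delta=\max\{d-W(a),0\},\qquad P=\min\{B,1/\delta\}.$$
*There is $P_0=P_0(\rho,A)$ such that, if $P\ge P_0$, then (4) has an orbitally asymptotically stable limit cycle $\Gamma$ with these properties:*

*(a) $u\ge-W(a)-1/(2P)$ on $\Gamma$;*

*(b) the time average of $R$ on $\Gamma$ is $O(P^{-1/2})$;*

*(c) every other periodic orbit satisfies $u>-d+1/P$.*

*Proof.* The constants $c>0$, and those implicit in $O(\cdot)$, depend only on $\rho$ and $A$. We take $P$ large throughout. For $u>-d$, the uncapped queue size is
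$$p=\frac1{2(e^{u+d}-1)}<\frac1{2(u+d)}.\tag{11}$$

*Step 1: the rebound.* Let $u\ge-A$ be a solution on $(-\infty,t_1+1]$ with $u(t_1-1)=0$ and $u(t_1)\le-d+1/P$. Since $\dot u>-a$, we have $u(t_1-1-s)\le as$ for $s\ge0$. By (6),
$$u(t_1-s)\le u(t_1)+a^2s^2.$$
For $s\le P^{-1/2}$ this gives $u(t_1-s)+d\le(1+A^2)/P$. At these points $p_B\ge cP$, and so $F\le-cP$. Integrating (4) over $[t_1+1-P^{-1/2},t_1+1]$ yields
$$u(t_1+1)\ge c\sqrt P.\tag{12}$$

*Step 2: a section.* Put $H=P^{1/4}$ and
$$\mathcal K=\big\{\varphi\in C[-1,0]:\ \varphi(0)=H,\ |\varphi(\theta)-H+a\theta|\le e^{-H/2}\big\}.$$
Write $u_t(\theta)=u(t+\theta)$. Suppose that a solution has $u(t)=H$ and $u\ge H$ on $[t-2,t]$. By (6), $0\le\dot u+a\le2Ae^{-H}$ on $[t-1,t]$. Thus $u_t$ lies in the interior of $\mathcal K$, relative to the hyperplane $\varphi(0)=H$. For two such solutions, (6) also gives
$$\|u_t-\tilde u_t\|\le2Ae^{-H}\max_{[t-2,t-1]}|u-\tilde u|.\tag{13}$$

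Continue the start-up solution $U$ by (4), and translate time so that it first reaches $H$ at time $0$. Its history at time $0$ lies in $\mathcal K$. It increases on $[T+1,T+2]$, and Step 1 with $t_1=T+1$ gives $U(T+2)\ge c\sqrt P$. It next reaches $H$ at a finite time $t_r$, with $t_r-T\ge c\sqrt P$. On $[T+3,t_r+1]$ we have $\dot U\le-a/2$, and $U\ge-W$ up to time $t_r+1$.

*Step 3: nearby solutions.* Consider the tube $|u-U(t)|\le1/(2P)$ for $-1\le t\le t_r+1$. In this tube, $F'=O(P^2)$. Indeed, $p'=(1+2p)^2/2$ and $R=O(1)$. If $P=B$, then $p_B'$ vanishes unless $p\le2P$. If $P=1/\delta$, then $u+d\ge\delta/2$ in the tube, so $p\le P$ by (11).

Let $u,\tilde u$ start from $\varphi,\tilde\varphi\in\mathcal K$, and put $D(t)=\max_{[-1,t]}|u-\tilde u|$. If both solutions lie in the tube up to an integer time $n$, then
$$D(n+1)\le(1+A\Lambda_n)D(n),$$
where $\Lambda_n$ is the maximum of $F'$ in the tube over $[n-1,n]$.

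Only $O(1)$ of these intervals meet the set $\{U<1\}$. This is because the time from the level $1$ to the zero $T$ is bounded for $a\in[a_0,A]$, and $U>1$ on $[T+2,t_r+1]$. On the other intervals, (6) gives $\Lambda_n=O(\max_{[n-1,n]}e^{-U})$. These terms have sum $O(1)$, since on both descents the speed is bounded below while $U\ge1$. It follows that
$$D(t_r+1)\le P^{O(1)}\|\varphi-\tilde\varphi\|.\tag{14}$$
With $\tilde u=U$, the right side is at most $2P^{O(1)}e^{-H/2}<1/(2P)$. Induction on $n$ therefore shows that every solution from $\mathcal K$ stays in the tube. So (14) holds for all pairs.

*Step 4: the return map.* Each solution from $\mathcal K$ has $-a<\dot u\le-a/2$ on $[T+3,t_r+1]$. It crosses $H$ there at a unique time $\tau\in(t_r-1,t_r+1)$. By Step 2, $\Pi\varphi=u_\tau$ defines a map of $\mathcal K$ into its relative interior.

With $D=D(t_r+1)$, two crossing times differ by at most $2D/a$. After the crossings are aligned, the two solutions differ by at most $3D$ over the preceding two time units. By (13) and (14),
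$$\|\Pi\varphi-\Pi\tilde\varphi\|\le6Ae^{-H}P^{O(1)}\|\varphi-\tilde\varphi\|\le\tfrac12\|\varphi-\tilde\varphi\|.$$
The fixed point of $\Pi$ gives a periodic orbit $\Gamma$ that attracts all of $\mathcal K$. The crossing is transversal and the fixed point is interior, so $\Gamma$ is orbitally asymptotically stable.

Property (a) holds because $\Gamma$ lies in the tube. For (b), the integral of $\rho e^{-u}$ over one return is $O(1)$, by the same summation as in Step 3, while the return time is at least $c\sqrt P$.

For (c), suppose that a periodic solution has a minimum $u(t_1)\le-d+1/P$. Then $u(t_1-1)=0$ and $u\ge-a$, so (12) holds. When the solution next reaches $H$, it has spent more than two time units above $H$. It therefore enters $\mathcal K$, and being periodic, it must be $\Gamma$. ∎

**Theorem 3.** *For each $\rho\in(0,1)$ there is $\eta>0$ such that the following hold.*

*(i) For $B=\infty$ and $a_s-\eta<a<a_s$, there is an orbitally asymptotically stable limit cycle. Its mean utilization tends to $0$ as $a\uparrow a_s$.*

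*(ii) For each fixed $a\ge a_s$ and all sufficiently large finite $B$, there is an orbitally asymptotically stable limit cycle on which the time average of $R$ is $O(B^{-1/2})$.*

*(iii) For $B=\infty$ and $a_s-\eta<a<a_H$, there is an unstable periodic orbit.*

*Proof.* Take $A=\max\{a_s,\pi/2\}$. Since $W$ is continuous and $W(a_s)=d$, we can choose $\eta<a_s-a_0$ such that $\delta\le1/P_0$ for $a>a_s-\eta$.

For (i), we have $\delta>0$. Choose a finite $B\ge4/\delta$, so that $P=1/\delta$. By Lemma 4(a) and (11), $p<1/\delta\le B/4$ on $\Gamma$. The capped and uncapped models thus agree near $\Gamma$, and it is a stable cycle of (1). By Lemma 4(b), its mean utilization is $O(\sqrt\delta)$.

Part (ii) is Lemma 4 with $A=a$ and $P=B$.

For (iii), choose a finite $B\ge P_0$. In the capped model, the basin $\mathcal B$ of the equilibrium is open and non-empty, and it does not contain $\Gamma$. Since $C[-1,0]$ is connected, $\partial\mathcal B$ is non-empty. It is closed and forward invariant, and it does not contain the equilibrium. By [17], it contains a periodic orbit $\Gamma'$.

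Solutions starting arbitrarily near $\Gamma'$ converge to the equilibrium. So $\Gamma'$ is unstable, and $\Gamma'\ne\Gamma$. By Lemma 4(c) and (11), $p<P/2\le B/2$ on $\Gamma'$. The two models agree near $\Gamma'$, so it is an unstable periodic orbit of (1). ∎

For $\rho\ge0.9$, Proposition 1 gives $a_s<a_H$. All the cycles in part (i) then coexist with a locally stable equilibrium.

### 5.3 The threshold for sustained oscillations

Let $a_c(\rho,B)$ be the infimum of the gains that admit a periodic orbit. Let $a_G(\rho,B)$ be the infimum of the gains at which some solution, defined for all $t\ge0$, fails to converge to the equilibrium.

**Theorem 4.** *There is an absolute constant $K$ such that, whenever $2p(\rho)<B\le\infty$ and $L\ge2K$,*
$$g\Big(\frac{\pi}{L+9/2}\Big)\le a_G\le a_c\le g\Big(\frac{\pi}{L-K}\Big).$$
*A periodic orbit exists for every gain with $g(\pi/(L-K))\le a<a_H$. Consequently, uniformly in $\rho$ and $B$, both $a_G$ and $a_c$ equal*
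$$\frac1e+\frac{\pi^2}{2eL^2}+O(L^{-3})\qquad(L\to\infty).$$

*Proof.* The lower bound is Theorem 1. The interval $[a_+,a_H)$ is non-empty, since $a_+<g(1/2)<\pi/4$. For finite $B$, Theorem 2 gives a periodic orbit at each gain in this interval. For $B=\infty$, Proposition 1(i) and Theorem 3(iii) do so. The expansion follows from (3). ∎

We now evaluate the explicit bounds at the parameters of the packet-level simulations in [1]. These use $b=0.005$, so that $\rho\approx0.9512$ and $a_H\approx0.805$.

*Numerical Example 1 (Globally stable).* Let $a=0.4$. For every admissible $B$ we have $L<3.021$, and $g(\pi/7.521)>0.401$. Theorem 1 applies, so the fluid model has no periodic orbit.

*Numerical Example 2 (Locally stable, with limit cycles).* Let $a=0.8$, a gain at which the simulations show large oscillations. Here $a(1+\rho)\approx1.561$ lies between $1.56$ and $\pi/2$, so $a_s<a<a_H$. The equilibrium is locally stable, but the start-up solution reaches capacity. By Theorem 3, the uncapped model has an unstable periodic orbit, and every sufficiently large finite buffer gives an attracting limit cycle.

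## 6 Conclusions

For one link and one round-trip time, the local stability condition of RCP is also a global one when only rate mismatch is fed back. With queue feedback at high utilization, the local condition of [1] cannot be upgraded in this way. The largest gain bound that excludes sustained oscillations at all utilizations and buffer sizes is $1/e$, whereas the corresponding local bound is $\pi/4$. The extra margin at a given utilization and buffer size is asymptotically $\pi^2/(2eL^2)$. This supports the recommendation in [1] to remove the queue term. If the term is retained, Theorem 1 gives an explicit safe gain for this model.

The constant $K$ has not been optimized, so the upper bound in Theorem 4 is of asymptotic use only. We have not proved that the periodic orbits are unique, and the fluid model treats the queue as an instantaneous function of the load. Heterogeneous delays, several bottleneck links and packet-level dynamics are outside the scope of these results.
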